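# Three Stability Regimes for Federated Aggregation along Fitted Bézier Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In AsyncBezier (Licudi et al., 2025), a client fits a Bézier curve to its loss under a proximal penalty $\rho$, and the server moves part-way along that curve. The existing guarantee requires a vanishing local learning rate. We study curves fitted to optimality, for $L$-smooth, strongly convex clients with a common minimiser, a large condition number $\kappa$ and a worst-case arrival order. For each fixed degree and server step $s$, we prove that stability requires $\rho$ of order $L\kappa^\alpha$ and that this order suffices, where an explicit sign test gives $\alpha\in\{0,\frac14,\frac12\}$. The lower bounds use no staleness and a number of clients that may grow with $\kappa$. Without staleness, optimally tuned quadratic curves therefore need $\Theta(\kappa)$ updates per constant factor of error for $s\in[\frac35,\frac45]$, $\Theta(\kappa^{5/4})$ for $s\in[\frac37,\frac35)$, and $\Theta(\kappa^{3/2})$ otherwise. No step attains $\Theta(\kappa)$ in degree three or higher. Finally, we show that moving the penalty to the control points gives $\Theta(\kappa)$ for every degree and step.

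## 1 INTRODUCTION

Federated learning minimises an average of losses held by separate clients:

$$\min_{x\in\mathbb R^d}\ \frac1M\sum_{i=1}^M f_i(x).$$

An asynchronous server processes clients one at a time, in an order that it does not control. In FedAsync (Xie et al., 2019), each client minimises its loss plus a proximal penalty, and the server moves along the straight line towards the result. Licudi et al. (2025) replace this line with a Bézier curve trained to have low average loss, so that the server can pass around loss barriers.

Their convergence theorem takes a fixed number of local steps with learning rate $O(T^{-1/2})$ over $T$ rounds. In that regime the curves shrink to points. We ask how far a guarantee can extend to curves that have actually been fitted.

We pose the question for strongly convex clients with the same minimiser. Here there are no barriers, and the clients agree on the solution. The straight-line proximal method converges for every penalty and every order, so any failure is caused by the curves.

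**Related Work.** Stability of exact proximal steps is classical (Rockafellar, 1976; Bertsekas, 2011), and FedProx brought the penalty to federated learning (Li et al., 2020). Pathak and Wainwright (2020) and Wang (2026) study the bias that local training introduces when clients have different minimisers. That bias is absent here. Closer to our question, Charles and Rush (2022) show that repeated local gradient steps need not form a gradient field, and Boudou et al. (2026) show that non-affine gradient aggregation can destroy monotonicity. These works do not treat curve fitting. Client-fitted curves also appear in Lucchetti and Völp (2026), under a different protocol. We know of no earlier stability threshold or rate lower bound for aggregation along fitted curves.

The link between stability and nonnegative weights is familiar from Runge–Kutta theory (Burrage and Butcher, 1979), and our degree restriction resembles the order barrier of Bolley and Crouzeix (1978). We assemble counterexamples with the interpolation theorem of Taylor et al. (2017), as Goujaud et al. (2023) do for first-order methods. We handle staleness with a potential of the kind used by Peng et al. (2016).

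**Our Contributions.** In the setting above, we determine the penalty needed for stability, up to constants, for every degree and step. This gives matching bounds on the best worst-case rate without staleness (Theorem 1 and Proposition 2). The chord-length step of AsyncBezier falls in the worst of the three regimes, and no non-summable step-size schedule escapes it (Theorem 3). A different penalty reaches the best regime at every degree (Theorem 4). For quadratic curves and weak penalties, two clients already suffice for divergence, even with synchronous averaging (Proposition 5).

## 2 BACKGROUND

### 2.1 Curve Fitting

A Bézier curve of degree $n$ with control points $\theta_0,\dots,\theta_n\in\mathbb R^d$ is

$$\gamma(t)=\sum_{i=0}^n b_i(t)\theta_i,\qquad b_i(t)=\binom ni t^i(1-t)^{n-i},\qquad t\in[0,1].$$

Every polynomial curve of degree at most $n$ has this form. Garipov et al. (2018) connect two trained networks by fixing both endpoints and minimising the average loss over uniform $t$. AsyncBezier fixes only the starting point.

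### 2.2 Convexity and Kernel Preliminaries

**Definition 1 (Client Class).** $\mathcal F_{\mu,L}$ is the set of $\mu$-strongly convex functions with $L$-Lipschitz gradient and minimum $f(0)=0$. We write $\kappa=L/\mu$.

Every such function satisfies the standard inequalities

$$\langle\nabla f(y),y\rangle\ge\mu\|y\|^2,\qquad \langle\nabla f(y),y\rangle\ge\|\nabla f(y)\|^2/L. \tag{1}$$

**Definition 2 (Kernel and Profile).** Let $V_n=\operatorname{span}\{t,\dots,t^n\}\subset L^2[0,1]$. Let $\Pi$ be the orthogonal projection onto $V_n$, applied coordinatewise to curves. Its symmetric polynomial kernel $K$ and its *profile* $p$ are given by

$$(\Pi h)(s)=\int_0^1K(s,t)h(t)\,dt,\qquad p=\Pi1.$$

**Definition 3 (Stability Exponent).** Let $\nu_s$ be the image of the signed measure $K(s,t)\,dt$ under $t\mapsto p(t)$. Set

$$\alpha_n(s)=\begin{cases}0&\text{if }K(s,\cdot)\ge0\text{ on }[0,1],\\ 1/4&\text{if }K(s,\cdot)\text{ is negative somewhere, but }\nu_s\ge0,\\ 1/2&\text{otherwise.}\end{cases}$$

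## 3 THE FITTED-CURVE FRAMEWORK

All client losses lie in $\mathcal F_{\mu,L}$, and clients may arrive in any order.

**Training Step (Client).** A client with loss $f$ receives a model $x$. It returns the unique curve $\gamma_x$ of degree at most $n$, with $\gamma_x(0)=x$, that minimises

$$\int_0^1\Big[f(\gamma(t))+\frac\rho2\|\gamma(t)-x\|^2\Big]dt. \tag{2}$$

This is the objective of the final training phase of AsyncBezier, whose proximal coefficient we denote by $\rho\ge0$. With $g=\nabla f\circ\gamma_x$, optimality is equivalent to $\Pi g+\rho(\gamma_x-x)=0$. For $\rho>0$ this reads

$$\gamma_x(s)-x=-\frac1\rho\int_0^1K(s,t)\,g(t)\,dt. \tag{3}$$

**Aggregation Step (Server).** Suppose that update $k$ was computed from $y_k=x_{k-\tau_k}$, where $0\le\tau_k\le\min\{\tau,k\}$. For a step $s\in(0,1]$, the server sets

$$x_{k+1}=x_k+\gamma_{y_k}(s)-y_k. \tag{4}$$

We apply no staleness weighting or delay correction. All our lower bounds have $\tau=0$, where there is no drift to correct.

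For $\tau=0$, the *worst-case rate* $r(\rho)$ is the supremum of $\limsup_k\|x_k\|^{1/k}$ over dimensions, finite client families, arrival orders and starting points.

**Remark.** If $f$ is quadratic with Hessian $H$, then $\gamma_x(t)=x-p(t)(H+\rho I)^{-1}Hx$. Since $0<p(s)<2$ by Lemma 1 below, every fresh update is then a contraction. Quadratic losses cannot reveal the instability that we study.

### 3.1 Convergence Analysis

**Theorem 1 (Stability Threshold and Optimal Rate).** *Fix $n\ge1$ and $s\in(0,1]$, and let $\alpha=\alpha_n(s)$. There are $c,C,\kappa_0>0$, depending only on $n$ and $s$, such that the following hold for $\kappa\ge\kappa_0$.*

*(a) If $\rho\ge CL(\kappa^\alpha+\tau)$, then in every dimension, for all clients and all arrival orders,*
$$\|x_k\|^2\le(1-c\mu/\rho)^k\|x_0\|^2.$$

*(b) If $0\le\rho\le cL\kappa^\alpha$ and $\tau=0$, some finite family of clients on $\mathbb R^3$ diverges geometrically in round-robin order from some starting point. There is also a finite family for which every $x_0\neq0$ admits a geometrically divergent order. This second statement persists when (2) is solved by sufficiently many small gradient steps on the control points. The family sizes may depend on $\kappa$ and $\rho/L$.*

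*(c) For $\tau=0$, the optimally tuned rate satisfies*
$$1-\inf_{\rho\ge0}r(\rho)=\Theta\big(\kappa^{-(1+\alpha)}\big).$$

*Proof.* Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. ∎

The three exponents have a simple interpretation. By (3), the server subtracts a signed average of the gradients along the curve. For $\rho\gg L$, each of these gradients has a positive component along $x$, but it may be only a $\kappa^{-1/2}$ fraction of the gradient's length. Nonnegative weights preserve its sign.

Negative weights can reverse the sign if the gradients differ enough. Along the curve they can differ by a relative amount $L/\rho$, which gives the threshold $L\kappa^{1/2}$. However, the fitted curve folds back on itself, and $\nu_s$ records the total weight at each position. If $\nu_s\ge0$, only differences between the branches of a fold can be exploited. These have relative size $(L/\rho)^2$, which gives $L\kappa^{1/4}$.

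## 4 ANALYSIS OF DESIGN CHOICES

The results of this section are proved in Appendix C.

### 4.1 Degree and Step

**Proposition 2 (Values of the Exponent).** *For $n=1$, the exponent is always $0$. For $n=2$, it is given by Table 1. For $n\ge3$, it is never $0$, and it equals $1/2$ for every $s$ below the first critical point of $p$.*

| Step $s$ | $\alpha_2(s)$ | Penalty needed | Updates per constant factor of error |
|---|---|---|---|
| $0<s<3/7$ | $1/2$ | $\Theta(L\kappa^{1/2})$ | $\Theta(\kappa^{3/2})$ |
| $3/7\le s<3/5$ | $1/4$ | $\Theta(L\kappa^{1/4})$ | $\Theta(\kappa^{5/4})$ |
| $3/5\le s\le4/5$ | $0$ | $\Theta(L)$ | $\Theta(\kappa)$ |
| $4/5<s\le1$ | $1/2$ | $\Theta(L\kappa^{1/2})$ | $\Theta(\kappa^{3/2})$ |

*Table 1: Worst-case behaviour of fitted quadratic curves, for fixed $s$, large $\kappa$ and $\tau=0$.*

Three comparisons follow. **(1)** For quadratic curves, both small steps and the full step lie in the worst regime. **(2)** Under objective (2), two is the highest degree at which any step is stable with $\rho/L$ independent of $\kappa$. **(3)** Moving a fraction $s$ towards the ordinary proximal point contracts by $1-s\mu/(\mu+\rho)$ for every $\rho\ge0$. With $\rho\le\mu$ and fixed $s$, that method needs $O(1)$ updates per constant factor of error.

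### 4.2 Effect of Step-Size Schedules

Licudi et al. measure the server step by distance. We formalise their prescription as the *chord rule*: given $\eta_k\in(0,1]$, use the smallest $s$ with

$$\|\gamma_x(s)-x\|=\eta_k\|\gamma_x(1)-x\|.$$

**Theorem 3 (Chord Rule).** *Let $n=2$ and $\tau=0$. There are absolute constants $c,C,\kappa_0>0$ such that the following hold for $\kappa\ge\kappa_0$ and every schedule with $\sum_k\eta_k=\infty$.*

*(a) If $\rho\ge CL\sqrt\kappa$, then $x_k\to0$ for all clients and all orders.*

*(b) If $0\le\rho\le cL\sqrt\kappa$, there is a finite family on $\mathbb R^3$, independent of the schedule, for which every $x_0\neq0$ admits an order with $\|x_k\|\to\infty$.*

### 4.3 Penalising the Control Points

The negative weights come from the choice of penalty, and they can be removed.

**Theorem 4 (Control-Point Penalty).** *Replace (2) by*
$$\int_0^1f(\gamma(t))\,dt+\frac\rho2\sum_{i=1}^n\|\theta_i-x\|^2,\qquad\theta_0=x.$$
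*Then all parts of Theorem 1 hold with $\alpha=0$, for every $n$ and $s$.*

### 4.4 Two Clients

For weak penalties, divergence needs neither many clients nor asynchrony.

**Proposition 5.** *Let $n=2$, $\tau=0$ and $s\in(0,1]$. There are $c,\kappa_0>0$, depending on $s$, with the following property. If $\kappa\ge\kappa_0$ and $0\le\rho\le cL$, some pair of clients on $\mathbb R^2$ diverges geometrically from some starting point when they alternate. Another pair does so when the server averages their two points $\gamma_x(s)$ in every round. Each loss is a quadratic plus one squared hinge term.*

## 5 CONCLUSION AND FUTURE WORK

For strongly convex clients with a common minimiser, a guarantee covering all arrival orders extends to fitted quadratic curves under the chord rule only with a penalty of order $L\sqrt\kappa$. Stepping to a parameter in $[3/5,4/5]$, or penalising the control points, reduces this to order $L$. Neither change can reduce it further.

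These results do not contradict the theorem of Licudi et al., which also assumes bounded gradients and unbiased client sampling. We have not determined the threshold for random arrival orders, or whether a bounded number of clients can force the exponents $1/4$ and $1/2$. We make no claim about typical neural network training.

## References

- Bertsekas, D. P. (2011). Incremental proximal methods for large scale convex optimization. *Mathematical Programming* 129.
- Bolley, C. and Crouzeix, M. (1978). Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques. *RAIRO Analyse Numérique* 12.
- Boudou, T., Le Bars, B., Gupta, N. and Bellet, A. (2026). Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.
- Burrage, K. and Butcher, J. C. (1979). Stability criteria for implicit Runge–Kutta methods. *SIAM Journal on Numerical Analysis* 16.
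- Charles, Z. and Rush, K. (2022). Iterated vector fields and conservatism, with applications to federated learning. *ALT*.
- Garipov, T., Izmailov, P., Podoprikhin, D., Vetrov, D. and Wilson, A. G. (2018). Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*.
- Goujaud, B., Dieuleveut, A. and Taylor, A. (2023). Counter-examples in first-order optimization: a constructive approach. *IEEE Control Systems Letters* 7.
- Li, T., Sahu, A. K., Zaheer, M., Sanjabi, M., Talwalkar, A. and Smith, V. (2020). Federated optimization in heterogeneous networks. *MLSys*.
- Licudi, A., Thakur, A., Molaei, S., Belgrave, D. and Clifton, D. (2025). Aggregation on learnable manifolds for asynchronous federated optimisation. arXiv:2503.14396.
- Lucchetti, F. and Völp, M. (2026). CovFedAvg: local low-loss curves and federated model selection. arXiv:2610.39902.
- Pathak, R. and Wainwright, M. J. (2020). FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*.
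- Peng, Z., Xu, Y., Yan, M. and Yin, W. (2016). ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM Journal on Scientific Computing* 38.
- Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14.
- Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161.
- Wang, M. (2026). Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057.
- Xie, C., Koyejo, S. and Gupta, I. (2019). Asynchronous federated optimization. arXiv:1903.03934.

---

# Supplementary Materials

## A PROOF OF CONVERGENCE

**Lemma 1 (Kernel Bounds).** *There are $a,A>0$, depending only on $n$, such that for $s,t\in[0,1]$,*
$$|K(s,t)|\le As,\qquad p(s)\ge as. \tag{5}$$
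*Moreover $p<2$ on $[0,1]$.*

*Proof.* The first bound holds because $K$ is a polynomial divisible by $s$. Let $P_k$ be the Legendre polynomials, and put

$$R_n(t)=\frac1{(n+1)^2}\sum_{k=0}^n(2k+1)P_k(1-2t).$$

Then $R_n(0)=1$. By orthogonality, $\int_0^1R_nh=h(0)/(n+1)^2$ for every polynomial $h$ of degree at most $n$. Hence $R_n\perp V_n$ and $1-R_n\in V_n$, so $p=1-R_n$. Since $|P_k|\le1$, the term $k=1$ gives $p(t)\ge6t/(n+1)^2$, and the term $k=0$ gives $p<2$. ∎

The rest of this appendix uses only (1), (3), (5) and $p(s)=\int_0^1K(s,t)\,dt$. Fix $f\in\mathcal F_{\mu,L}$ and $x$, and write $\gamma=\gamma_x$ and $G=\|\nabla f(x)\|$.

**Lemma 2 (Shape of the Curve).** *Let $\bar\gamma(t)=x-p(t)\nabla f(x)/\rho$. If $\rho\ge2AL$, then*
$$\|\gamma(t)-x\|\le\frac{2AtG}\rho,\qquad\|\gamma(t)-\bar\gamma(t)\|\le\frac{2A^2tLG}{\rho^2}.$$

*Proof.* Let $\Delta=\max_t\|\gamma(t)-x\|$. Equation (3) gives $\Delta\le A(G+L\Delta)/\rho$. Thus $\Delta\le2AG/\rho$ and $\|g(t)\|\le2G$, and (3) gives the first bound. The second follows from $\gamma-\bar\gamma=-\rho^{-1}\int K(\cdot,t)(g(t)-\nabla f(x))\,dt$ and $\|g(t)-\nabla f(x)\|\le L\Delta$. ∎

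**Lemma 3 (Inward Step).** *There is $C$, depending only on $n$, such that if $\rho\ge CL\kappa^{\alpha_n(s)}$, the step $d=\gamma(s)-x$ satisfies*
$$-2\langle d,x\rangle\ge B\|d\|^2+\sigma\|x\|^2,\qquad B=\frac{a\rho}{8A^2L},\quad\sigma=\frac{as\mu}{2\rho}.$$

*Proof.* Put $D=G^2/L+\mu\|x\|^2$, so that $2G\|x\|\le\sqrt\kappa\,D$. Take $C\ge40A$. Then every point $y$ of $\gamma$ or $\bar\gamma$ satisfies $\|y-x\|\le G/(20L)\le\|x\|/20$. Averaging the inequalities in (1) gives, for such $y$,

$$\langle\nabla f(y),x\rangle\ge\langle\nabla f(y),y\rangle-\|\nabla f(y)\|\,\|y-x\|\ge\frac12\Big(\frac{19}{20}\Big)^2D-\frac{21}{400}\frac{G^2}L\ge\frac D3. \tag{6}$$

Let $I=\int_0^1K(s,t)\langle g(t),x\rangle\,dt=-\rho\langle d,x\rangle$. We bound $I$ in three ways.

*If $K(s,\cdot)\ge0$*, then (6) gives $I\ge p(s)D/3$.

*If $\nu_s\ge0$*, replace $g(t)$ by $\nabla f(\bar\gamma(t))$, which depends on $t$ only through $p(t)$. The result is an integral against $\nu_s$, whose mass is $p(s)$, so (6) applies. Lemma 2 bounds the replacement error, giving

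$$I\ge p(s)D/3-A^3s(L/\rho)^2\sqrt\kappa\,D.$$

*In every case*, replacing $g(t)$ by $\nabla f(x)$ gives

$$I\ge p(s)D/3-A^2s(L/\rho)\sqrt\kappa\,D.$$

For $C$ large, the applicable bound yields $I\ge asD/4$. Thus $-2\langle d,x\rangle\ge asD/(2\rho)$. The claim follows from $G\ge\rho\|d\|/(2As)$ and $s\le1$. ∎

*Proof of Theorem 1(a).* Enlarge $C$ so that $B\ge4\tau+1$ and $3\sigma\tau\le2$. Put $d_k=x_{k+1}-x_k$, with $d_k=0$ for $k<0$, and define

$$Z_k=\sum_{i=1}^\tau\|d_{k-i}\|^2,\qquad H_k=\sum_{i=1}^\tau(\tau+1-i)\|d_{k-i}\|^2.$$

Since $x_k-y_k$ is a sum of at most $\tau$ preceding steps,

$$2\langle d_k,x_k-y_k\rangle\le\tau\|d_k\|^2+Z_k,\qquad\|y_k\|^2\ge\tfrac12\|x_k\|^2-\tau Z_k.$$

Lemma 3, applied at $y_k$, now gives

$$\|x_{k+1}\|^2\le(1-\sigma/2)\|x_k\|^2-(B-\tau-1)\|d_k\|^2+2Z_k.$$

We also have $H_{k+1}=H_k+\tau\|d_k\|^2-Z_k$ and $H_k\le\tau Z_k$. Therefore $\Phi_k=\|x_k\|^2+3H_k$ satisfies

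$$\Phi_{k+1}\le(1-\sigma/2)\|x_k\|^2+3H_k-Z_k\le(1-\sigma/2)\Phi_k.$$

As $\Phi_0=\|x_0\|^2$, the result follows. ∎

## B PROOF OF DIVERGENCE

We first construct one client whose curve leads away from the minimiser. We then turn it into a finite federation.

**Definition 4 (Repelling Pair).** Fix $\rho$ and $S\subset(0,1]$. A pair $(f,x)$ *repels on $S$* if $\gamma_x$ avoids the origin and

$$\inf_{s\in S}\ \frac{\langle\gamma_x(s)-x,x\rangle}s>0.$$

We use three elementary facts.

- Objective (2) is strongly convex in the control points, so its minimiser is continuous in $(x,\rho)$, including at $\rho=0$. Since $(\gamma_x(s)-x)/s$ is a polynomial in $s$, repulsion survives small changes of $x$ and $\rho$.
- Multiplying $f$ and $\rho$ by the same positive constant leaves the curve unchanged.
- For $\lambda>0$ and orthogonal $O$, the loss $f_{\lambda,O}(y)=\lambda^2f(O^\top y/\lambda)$ lies in the same class as $f$. Its curve from $\lambda Ox$ is $\lambda O\gamma_x$.

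Fix a smooth, compactly supported function $\omega$ with $\omega(v)=v$ near $0$.

### B.1 One Repelling Client

**Lemma 4 (Prescribed Projection).** *For every $h\in V_n$, there is a smooth $q$, compactly supported in $(0,1)$, with $\Pi(q\circ p)=h$.*

*Proof.* We have $p(0)=0$ and $p(t)\ge at$. For small $t_0$, therefore, $p$ maps $(0,t_0)$ diffeomorphically onto $(0,p(t_0))\subset(0,1)$, and takes none of these values elsewhere. So $q\circ p$ can be any smooth function compactly supported in $(0,t_0)$. A polynomial orthogonal to all such functions is zero. Their projections thus fill $V_n$. ∎

**Lemma 5 (Weak Penalty).** *There are $\rho_1,\kappa_1>0$, depending only on $n$, such that if $\kappa\ge\kappa_1$ and $0\le\rho\le\rho_1L$, some pair with $f\in\mathcal F_{\mu,L}$ on $\mathbb R^3$ repels on $(0,1]$.*

*Proof.* First let $\rho=0$. Choose $q$ with $\Pi(q\circ p)=p$, and set

$$f(u,v)=\tfrac12(u-1)^2+\tfrac12v^2+\delta\big(v-q(u)\omega(v)\big).$$

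For small $\delta>0$, this function is smooth and strongly convex, with bounded Hessian. On the line $v=0$, its gradient is $(u-1,\ \delta(1-q(u)))$. Along the curve $(p(t),0)$, both components have projection zero. This curve is therefore the fitted curve from $(0,0)$. Since $q(1)=0$, the gradient never vanishes on the line, so the minimiser lies off it.

At $\rho=0$, curve fitting commutes with invertible affine maps. Choose one that sends the minimiser to $0$, the starting point to $x=(1,0)$, and the direction $(1,0)$ to $(1,1)$. The fitted curve becomes $x+p(t)(1,1)$, which repels on $(0,1]$ by (5).

Add a quadratic in a third coordinate, subtract the minimum value, and rescale the loss to be $L$-smooth. Its condition number is a constant $\kappa_1$. Continuity in $\rho$ gives $\rho_1$. ∎

**Lemma 6 (Strong Penalty).** *Put $W_1(t)=p(t)$ and $W_2(t)=t$. Let $j\in\{1,2\}$, and suppose that some smooth, compactly supported $\chi:\mathbb R\to[0,1]$ and some $m>0$ satisfy*
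$$\int_0^1K(s,t)\,\chi(W_j(t))\,dt\le-ms\qquad\text{for all }s\in S. \tag{7}$$
*Then there are $\rho_0>c_0>0$, depending only on $n,\chi,m$, such that whenever $\rho_0\le\rho/L\le c_0\kappa^{1/(2j)}$, some pair with $f\in\mathcal F_{\mu,L}$ on $\mathbb R^3$ repels on $S$.*

*Proof.* Normalise $L=4$, and set

$$\varepsilon=4/\sqrt\kappa,\qquad\ell=\varepsilon/\rho,\qquad\beta=\varepsilon/\rho^j.$$

Then $\mu=\varepsilon^2/4$. By choosing $\rho_0$ large and $c_0$ small, we may assume that $1/\rho$ and $\varepsilon^2/\beta=\varepsilon\rho^j$ are below any given constant. In particular, $\varepsilon^2\le\beta\le\ell\le\varepsilon<1$.

*Construction.* Let $\psi(0)=0$ and $\psi'(y)=\min\{1,\max\{0,y\}\}$. By Lemma 4, choose $q$ with $\Pi(q\circ p)(t)=t$. For small constants $\delta,\delta'>0$, put $w=u$ if $j=1$ and $w=v/\delta$ if $j=2$. Define $f(u,v,z)=Q+E_1+E_2$, where

$$
\begin{aligned}
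Q&=\tfrac12(u-\varepsilon z)^2+\tfrac12v^2+\tfrac12\varepsilon^2z^2,\\
E_1&=-\delta\ell^2\,q(u/\ell)\,\omega(v/\ell),\\
E_2&=\delta'\beta^2\,\psi\Big(\frac{z-1}\beta+\chi(w/\beta)\Big).
\end{aligned}
$$

The term $E_1$ separates the branches of the fold. The term $E_2$ adds a gradient in the $z$ direction where the weights are negative.

*Membership in the class.* We have

$$\tfrac13\operatorname{diag}(1,1,\varepsilon^2)\preceq\nabla^2Q\preceq3I.$$

The Hessian of $E_1$ is supported on the $(u,v)$ block, with norm at most a constant times $\delta$. Also

$$\nabla^2E_2=\delta'\psi''\,\xi\xi^\top+\delta'\psi'\chi''\,\nabla w\,\nabla w^\top,\qquad\xi=(0,0,1)+\chi'\,\nabla w.$$

The first term is positive semidefinite, and the second is supported on the $(u,v)$ block. Choose $\delta$ and then $\delta'$, independently of $\varepsilon$ and $\rho$, so that $\nabla^2E_1$ and each of these two terms have norm at most $1/24$. Then $(\varepsilon^2/4)I\preceq\nabla^2f\preceq4I$. The jumps of $\psi''$ are harmless, because mollification preserves $0\le\psi',\psi''\le1$, and strong convexity and smoothness pass to the limit.

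Both $E_1$ and $E_2$ vanish near the origin. Hence $f\in\mathcal F_{\mu,L}$.

*Position of the curve.* Take $x=(0,0,1)$, and write $\gamma_x=(u,v,z)$ and $g=(g_u,g_v,g_z)$. All implied constants below are independent of $\varepsilon,\rho,s,t$. Everywhere, $\nabla E_1=O(\ell)$ and $\nabla E_2=O(\beta)$. Thus $\nabla f(x)=O(\varepsilon)$, and Lemma 2 gives $\gamma_x-x=O(\ell)$. It follows that $g_u=-\varepsilon+O(\ell)$, so (3) yields

$$u(t)/\ell=p(t)+O(1/\rho).$$

If $j=2$, we also need $v$. We have

$$g_v=v-\delta\ell\,q(u/\ell)\,\omega'(v/\ell)+O(\beta)=O(\ell).$$

By (3), $v=O(\ell/\rho)=O(\beta)$. For large $\rho$ this gives $\omega'(v/\ell)=1$, and so $g_v=-\delta\ell\,q(p(t))+O(\beta)$. Applying (3) again gives $v(t)=\delta\beta t+O(\beta/\rho)$. For both values of $j$, therefore,

$$w(t)/\beta=W_j(t)+O(1/\rho).$$

*Outward motion.* Along the curve,

$$g_z=O(\varepsilon^2)+\delta'\beta\,\psi'\Big(\frac{z-1}\beta+\chi(w/\beta)\Big)=O(\beta).$$

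By (3), $(z-1)/\beta=O(1/\rho)$. The function $\psi'$ is $1$-Lipschitz and equals the identity on $[0,1]$, so

$$g_z(t)=\delta'\beta\big[\chi(W_j(t))+O(1/\rho+\varepsilon^2/\beta)\big].$$

Combining (3), (5) and (7), we obtain for all $s\in S$

$$\langle\gamma_x(s)-x,x\rangle=z(s)-1\ge\frac{\delta'\beta s}\rho\big[m-O(1/\rho+\varepsilon^2/\beta)\big]\ge\frac{\delta'\beta ms}{2\rho}.$$

The curve stays within $O(\ell)$ of $x$, so it avoids the origin. ∎

**Corollary (All Smaller Penalties).** *Under (7), for all sufficiently large $\kappa$, a pair repelling on $S$ exists for every $0\le\rho\le c_0L\kappa^{1/(2j)}$.*

*Proof.* Lemmas 5 and 6 leave only the range $\rho_1L<\rho<\rho_0L$. There, apply Lemma 6 with smoothness $L'=\rho/\rho_0$ and the constant condition number $\kappa'=(\rho_0/c_0)^{2j}$. The resulting loss lies in $\mathcal F_{\mu,L}$ once $\kappa\ge\kappa'\rho_0/\rho_1$. ∎

### B.2 From One Client to a Federation

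We use the interpolation theorem of Taylor et al. (2017, Theorem 4) in the following form. Given finitely many triples $(y_i,g_i,f_i)$, put $\tilde g_i=g_i-\mu y_i$ and $\tilde f_i=f_i-\mu\|y_i\|^2/2$. A $\mu$-strongly convex, $L$-smooth function with these gradients and values exists if and only if, for all $i,i'$,

$$\tilde f_i\ge\tilde f_{i'}+\langle\tilde g_{i'},y_i-y_{i'}\rangle+\frac{\|\tilde g_i-\tilde g_{i'}\|^2}{2(L-\mu)}. \tag{8}$$

The statement extends to infinite sets containing $(0,0,0)$. To see this, interpolate increasing finite parts of a countable dense subset and apply the Arzelà–Ascoli theorem to the gradients.

**Lemma 7 (Repetition across Scales).** *Let $\tau=0$, and suppose that $(f,x)$ repels on $S$, with $f\in\mathcal F_{2\mu,L/2}$.*

*(i) For each $s\in S$, some finite family in $\mathcal F_{\mu,L}$ diverges geometrically from $x$ in round-robin order.*

*(ii) There are $\zeta>0$ and a finite family in $\mathcal F_{\mu,L}$ such that, at every $y\neq0$, some client has $\langle\gamma_y(s)-y,y\rangle\ge\zeta s\|y\|^2$ for all $s\in S$.*

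*Proof.* By continuity, there are a neighbourhood $N$ of $x$, a compact set $Y\not\ni0$ and $\zeta>0$ such that the curves of $f$ from $N$ lie in $Y$ and satisfy the inequality in (ii). For $\Lambda>1$, consider $(0,0,0)$ together with the triples

$$\big(\Lambda^ky,\ \Lambda^k\nabla f(y),\ \Lambda^{2k}f(y)\big),\qquad y\in Y,\ k\in\mathbb Z.$$

We check (8), which is invariant under a common rescaling of this form. It holds within each scale, and between any scale and the origin, because $f\in\mathcal F_{\mu,L}$.

Between $y\in Y$ and the origin, it is strict in both directions. Indeed, it holds with $L/2$ in place of $L$, and $\nabla f(y)-\mu y\neq0$ by $2\mu$-strong convexity. The slack is uniform over the compact set $Y$.

Now take two triples at different scales, and rescale so that the larger has $k=0$. The other is then within $O(1/\Lambda)$ of $(0,0,0)$. So (8) holds for all sufficiently large $\Lambda$.

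Let $F\in\mathcal F_{\mu,L}$ interpolate these triples. The optimality condition involves only gradients along the curve. For $y\in N$, the curve of $F$ from $\Lambda^ky$ is therefore $\Lambda^k$ times the curve of $f$ from $y$.

For (i), write $\gamma_x(s)=\lambda Ox$, where $\lambda>1$ and $O$ is a reflection. Choose $\Lambda=\lambda^M$ with $M$ large and even. Give client $i\in\{0,\dots,M-1\}$ the loss $F_{\lambda^i,O^i}$. By induction, the round-robin iterates are $x_k=\lambda^kO^kx$.

For (ii), cover the compact annulus $\{1\le\|y\|\le\Lambda\}$ by finitely many sets $\lambda ON$, and use the corresponding losses $F_{\lambda,O}$. Every nonzero point is a point of this annulus multiplied by an integer power of $\Lambda$. ∎

*Proof of Theorem 1(b).* Take $S=\{s\}$, and work with the parameters $(2\mu,L/2)$.

- If $\alpha=0$, Lemma 5 gives a repelling pair.
- If $\alpha=1/4$, choose a nonzero $\chi$ supported in an interval of $(0,1)$ where $K(s,\cdot)<0$. Then (7) holds with $j=2$.
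- If $\alpha=1/2$, the measure $\nu_s$ is not nonnegative, so some admissible $\chi$ has $\int\chi\,d\nu_s<0$. Then (7) holds with $j=1$.

In the last two cases, the corollary gives a repelling pair. Lemma 7 now gives both families. In the second family, choosing the client supplied by (ii) at each update gives $\|x_{k+1}\|\ge(1+\zeta s)\|x_k\|$.

Finally, consider gradient descent on the control points, with a sufficiently small fixed learning rate, started at the constant curve at $y$. Objective (2) is smooth and strongly convex, and its initial gradient is $O(L\|y\|)$. After $J$ steps the error is therefore at most $C'(1-c')^J\|y\|$, where $C',c'>0$ do not depend on the client or on $y$. For large $J$, the error in $\gamma_y(s)$ is at most $\zeta s\|y\|/2$, and the growth factor remains at least $1+\zeta s/2$. ∎

*Proof of Theorem 1(c).* Part (a) with $\rho=CL\kappa^\alpha$ gives $r(\rho)\le1-\Omega(\kappa^{-1-\alpha})$. If $\rho\le cL\kappa^\alpha$, part (b) gives $r(\rho)>1$. For larger $\rho$, take the single client $f(y)=\mu\|y\|^2/2$. When $\kappa$ is large, $\rho\ge2A\mu$, so Lemma 2 applies with smoothness $\mu$. It gives

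$$r(\rho)\ge1-2A\mu/\rho\ge1-(2A/c)\,\kappa^{-1-\alpha}.\qquad∎$$

## C PROOFS FOR THE DESIGN CHOICES

### C.1 Values of the Exponent

*Proof of Proposition 2.* For $n=1$, we have $K(s,t)=3st\ge0$.

For $n=2$, the Gram matrix of $(t,t^2)$ has inverse $\left(\begin{smallmatrix}48&-60\\-60&80\end{smallmatrix}\right)$. Hence

$$K(s,t)=4st\big[12-15s+(20s-15)t\big],\qquad p(t)=4t-\tfrac{10}3t^2=\tfrac65-\tfrac{10}3\big(t-\tfrac35\big)^2.$$

The bracket is affine in $t$, with endpoint values $12-15s$ and $5s-3$. Thus $K(s,\cdot)\ge0$ exactly when $3/5\le s\le4/5$.

Each value of $p$ on $[0,1/5)$ is taken only once. The remaining parameters form pairs $3/5\pm h$, with $0\le h\le2/5$, on which $p$ agrees. Their combined weight is

$$K(s,\tfrac35+h)+K(s,\tfrac35-h)=8s\big[\tfrac95(1-s)+(20s-15)h^2\big]. \tag{9}$$

So $\nu_s\ge0$ exactly when $K(s,\cdot)\ge0$ on $[0,1/5]$ and (9) is nonnegative on $[0,2/5]$. Checking endpoints, the first condition is $12-15s\ge0$ and $9-11s\ge0$. The second is $1-s\ge0$ and $7s-3\ge0$. Together they give $3/7\le s\le4/5$.

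For $n\ge3$, the polynomial $t(t-s)^2$ lies in $V_n$. Therefore

$$\int_0^1K(s,t)\,t(t-s)^2\,dt=0.$$

Since $K(s,\cdot)$ is not identically zero, it must be negative somewhere. Hence $\alpha_n(s)\neq0$.

For the last claim, $R_n=1-p$ is an orthogonal polynomial for the weight $t$, so it has $n$ simple zeros in $(0,1)$. The critical points $t_1<\dots<t_{n-1}$ of $p$ are thus interior and nondegenerate. They alternate between maxima with $p>1$ and minima with $p<1$, beginning with a maximum.

Let $t_*$ be one of the minima, and put

$$H(t)=\frac{t(1-t)p'(t)}{t-t_*}\in V_n.$$

Any $\phi\in V_n$ with $\phi(t_*)=0$ has the form $t(t-t_*)\pi(t)$, with $\deg\pi\le n-2$. Integration by parts gives

$$\int_0^1H\phi=\int_0^1R_n(t)\,\big(t^2(1-t)\pi(t)\big)'\,dt=0,$$

because the derivative lies in $V_n$. Hence $H$ is a multiple of $K(\cdot,t_*)$. The multiple is positive, since $H(t_*)$ and $K(t_*,t_*)$ are both positive.

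For $0<s<t_1$ we have $H(s)<0$, so $K(s,t_*)<0$ at every such minimum. Consider the interval of radius $h$ around $p(t_2)$. All critical preimages of $p(t_2)$ are minima, and their neighbourhoods contribute $-\Theta(\sqrt h)$ to its $\nu_s$-measure. The other preimages contribute $O(h)$. The measure is negative for small $h$, so $\alpha_n(s)=1/2$. ∎

### C.2 The Chord Rule

*Proof of Theorem 3.* Call a curve *nearly straight* if

$$\gamma(t)-\gamma(0)=p(t)e+E(t),\qquad e\neq0,\qquad\sup_{0<t\le1}\|E(t)\|/t<\|e\|/30.$$

We have $p(1)=2/3$, $p(1/4)=19/24$ and $p(t)\le4t$. On a nearly straight curve, the chord rule therefore selects $s\in[\eta_k/7,\ 1/4]$. By Lemma 2, every fitted curve from $x\neq0$ is nearly straight once $\rho>60A^2L$.

For (a), take $C$ large enough that this holds and $B\ge1$. Lemma 3, whose constant does not depend on $s$, gives

$$\|x_{k+1}\|^2\le\Big(1-\frac{a\mu\eta_k}{14\rho}\Big)\|x_k\|^2.$$

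Since $\sum_k\eta_k=\infty$, we obtain $x_k\to0$.

For (b), take $S=(0,1/4]$. At $h=2/5$, the bracket in (9) equals $(7s-3)/5\le-1/4$. It is therefore at most $-1/8$ on some interval $[h_0,2/5]$, uniformly over $S$. Any nonzero admissible $\chi$ supported in $(2/3,\ p(3/5+h_0))$ satisfies (7) with $j=1$.

Apply the corollary with parameters $(2\mu,L/2)$, and then Lemma 7(ii). By increasing $\rho_0$ and decreasing $\rho_1$, we may assume that the repelling curve is nearly straight. This property is open, and is preserved by rescaling and orthogonal maps. After shrinking $N$, it therefore holds for all the curves selected in Lemma 7(ii). Choosing those clients gives

$$\|x_{k+1}\|\ge(1+\zeta\eta_k/7)\|x_k\|,$$

and the product of these factors diverges. ∎

### C.3 The Control-Point Penalty

*Proof of Theorem 4.* The optimality conditions are $\rho(\theta_i-x)=-\int_0^1b_ig$. So (3) holds with the kernel

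$$\widetilde K(s,t)=\sum_{i=1}^nb_i(s)b_i(t).$$

It satisfies

$$0\le\widetilde K(s,t)\le ns,\qquad\int_0^1\widetilde K(s,t)\,dt=\frac{1-(1-s)^n}{n+1}\ge\frac s{n+1}.$$

Appendix A therefore applies, in its nonnegative case, and gives part (a).

At $\rho=0$ the two objectives coincide, so the example in Lemma 5 still repels for small $\rho/L$. The three facts at the start of Appendix B remain valid, and optimality still depends only on gradients along the curve. Lemma 7 and the proofs of parts (b) and (c) then apply with $\alpha=0$. ∎

### C.4 Two Clients

*Proof of Proposition 5.* Start with $\rho=0$, $x=(1,0)$ and

$$f(u,v)=\tfrac12(u^2+v^2)+\tfrac\delta2(v-u)_+^2.$$

As $\delta\downarrow0$, the fitted curve $(u,v)$ converges uniformly to $(1-p,0)$. Its second coordinate satisfies $v=-\delta\,\Pi(v-u)_+$. Hence

$$-v(s)/\delta\longrightarrow\int_0^1K(s,t)\,(p(t)-1)_+\,dt.$$

The function $(p-1)_+$ is symmetric about $3/5$ and supported where $h^2\le3/50$, with $t=3/5\pm h$. For $s\le3/4$, the bracket in (9) is at least $9/10-3s/5>0$ on this range. For $s>3/4$, it is positive whenever $h\neq0$. The limit is thus positive, and for a small fixed $\delta$ the vectors $x$ and $\gamma_x(s)$ are linearly independent.

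Change coordinates linearly so that $x=(1,0)$ and $\gamma_x(s)=(2,1)$, and rescale the loss to be $L$-smooth. Its condition number depends only on $s$. By continuity, the first coordinate of $\gamma_x(s)$ still exceeds $1$ for $\rho\le cL$.

The loss is positively homogeneous of degree two, so $\gamma_{\lambda x}=\lambda\gamma_x$ for every $\lambda>0$. Write $\gamma_x(s)=\lambda Ox$, with $\lambda>1$ and $O$ a reflection. Alternating $f$ and $f\circ O$ gives $x_k=\lambda^kO^kx$.

For synchronous averaging, use $f(u,v)$ and $f(u,-v)$. Their second coordinates cancel, and each round multiplies the model by the first coordinate of $\gamma_x(s)$, which exceeds $1$. ∎
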